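# Cross-Ambiguity Synthesis up to Area Two for Anomaly Detection in Overspread Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when a new path in a time-varying channel can be detected however strong the normal paths are. Stable identification of a channel is known to be impossible once its delay–Doppler support has area above one. We show that the corresponding guarantee for detection extends to area two. Our main theorem states that, on any compact set of area less than two, every smooth function is exactly the cross-ambiguity function of two finite-energy signals. This fails on every compact set whose interior has area more than two. Consequently, if the normal paths lie in a known compact set of area less than two, one probe allows them to be cancelled exactly while exposing a new path anywhere in a prescribed disjoint compact set. The constant is sharp: there are normal sets of area arbitrarily close to two that hide a small disc from every finite-energy probe. For sufficiently small central peaks, the same argument extends the classical clear-area limit of four from matched filters to arbitrary finite-energy filters.

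**Keywords:** anomaly detection, time-varying channels, system identification, ambiguity function

## 1. INTRODUCTION

A receiver that follows a fading channel can also serve as a sensor. An object entering the medium creates a path that the normal channel does not explain, and this path shows up in the receiver's residual.

Babadi and Tarokh [2] proposed to threshold the prediction error of the sparse adaptive filter of [1] for this purpose. Their example is a vessel entering an underwater acoustic channel. Their analysis and simulations indicate that better tracking gives better detection. This leaves a basic question: must the normal channel be identified at all?

Identification has a known limit. Kailath [9] and Bello [3] conjectured that it is governed by the area of the channel's delay–Doppler support. Kozek and Pfander [10] and Pfander and Walnut [13] proved that stable identification is possible below area one and impossible above it, for supports whose boundary has area zero. Channels above this limit are called *overspread*. Unknown supports are treated in [7].

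Cancelling the normal paths is a question about the cross-ambiguity function of the probe and the receive filter. The synthesis of ambiguity functions is a classical problem of radar and sonar, usually approached by least squares and iterative design [6, 15, 16, 17]. For matched filters, Price and Hofstetter [14] showed that a symmetric convex clear region around a narrow central peak has area at most four. We know of no earlier sharp criterion for exact synthesis or cancellation when the probe and the filter are both free.

This paper gives such a criterion. Exact synthesis is possible below area two and impossible in general above it, for every compact set whose boundary has area zero. We deduce that area less than two guarantees detection, and we prove separately that no larger constant does.

Section 2 describes the model and reduces detection to cancellation. Section 3 states and discusses the results. Section 4 applies them to two channel families, and Section 5 concludes. The longer proofs are in the Appendix.

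## 2. ANOMALY DETECTION IN TIME-VARYING CHANNELS

### 2.1 Channel Setup

Write $e(s):=\exp(2\pi i s)$. A path with delay and Doppler shift $\mu=(\tau,\nu)$ acts on a probe $x\in L^2(\mathbb R)$ by
$$\pi(\mu)x(t):=e(\nu t)\,x(t-\tau).$$
The response of a filter $g\in L^2(\mathbb R)$ to this path is the *cross-ambiguity function*
$$a_{x,g}(\mu):=\langle \pi(\mu)x,g\rangle .$$
It is continuous, and $\|a_{x,g}\|_{2}=\|x\|\,\|g\|$ (see [5]). We write $|\Omega|$ for area and $D_r$ for the open disc of radius $r$ about the origin.

The normal channel follows the Rayleigh uncorrelated-scattering model [4, 17]. Its scattering measure $S$ is finite, with known compact support $\Omega$. Its output $y_0$ is a centered circular Gaussian signal whose covariance operator satisfies
$$\langle \mathbf Rg,g\rangle=\int|a_{x,g}|^2\,dS. \tag{1}$$
The receiver observes
$$y=\sqrt P\,y_0+w\,\pi(\mu)x+\text{noise}.$$
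Here $P$ sets the strength of the normal channel, and the noise is independent, white and circular Gaussian with spectral density $\sigma^2$. In normal operation $w=0$. An anomaly is a path with $w\ne0$ and $\mu\notin\Omega$.

### 2.2 Visibility

Let $V_x$ be the closed span of $\{\pi(\mu')x:\mu'\in\Omega\}$. We call $\mu$ *visible* to $x$ if $\pi(\mu)x\notin V_x$. Equivalently, some filter $g$ has $a_{x,g}=0$ on $\Omega$ and $a_{x,g}(\mu)\neq0$.

For known $w$ and $\mu$, the optimal test at false alarm rate $p$ has hit rate $Q(Q^{-1}(p)-\sqrt2\,d_P)$, where $Q$ is the Gaussian tail function and
$$d_P^2=|w|^2\big\langle(\sigma^2+P\mathbf R)^{-1}\pi(\mu)x,\pi(\mu)x\big\rangle .$$
By (1), $\ker\mathbf R=V_x^\perp$. The spectral theorem therefore gives
$$d_P^2\ \downarrow\ \frac{|w|^2}{\sigma^2}\operatorname{dist}^2\big(\pi(\mu)x,V_x\big)\qquad(P\to\infty). \tag{2}$$

If $\mu$ is visible, the statistic $\langle y,g\rangle$ contains the anomaly and the noise but no part of the normal channel. If $\mu$ is not visible, even the optimal receiver operating characteristic (ROC) tends to the diagonal as $P$ grows.

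## 3. SYNTHESIS AND DETECTION ANALYSIS

### 3.1 Main Results

We first determine where a cross-ambiguity function can be prescribed.

**THEOREM 3.1.** *Let $\Omega\subset\mathbb R^2$ be compact.*

*(i) If $|\Omega|<2$, then for every $F\in C^\infty(\mathbb R^2)$ there are $x,g\in L^2(\mathbb R)$ with $a_{x,g}=F$ on $\Omega$.*

*(ii) If the interior of $\Omega$ has area greater than $2$, then the Schwartz functions $F$ having such a representation form a meagre subset of the Schwartz space. In particular, some smooth $F$ has none.*

PROOF. See Appendices A and B. □

The first part gives a single probe for a whole region of possible anomalies. That region may have any area.

**THEOREM 3.2.** *Let $\Omega$ and $\Omega'$ be disjoint compact sets with $|\Omega|<2$. There are a probe $x\in L^2(\mathbb R)$ and $c>0$ such that*
$$\operatorname{dist}\big(\pi(\mu)x,V_x\big)\ge c\qquad\text{for all }\mu\in\Omega'.$$
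*The cancelling filters can all be taken to be time-frequency shifts of one filter.*

PROOF. Choose $r>0$ so that the closed $r$-neighborhood $\Omega_r$ of $\Omega$ has area less than two and misses $\Omega'$. Let $T\subset\Omega'$ be a finite $r$-net. Theorem 3.1(i), applied to $\Omega_r\cup T$, gives $x,g$ with $a_{x,g}=0$ on $\Omega_r$ and $a_{x,g}=1$ on $T$.

For $\mu\in\Omega'$, choose $|\zeta|\le r$ with $\mu-\zeta\in T$. Since $|\langle\pi(\mu')x,\pi(\zeta)g\rangle|=|a_{x,g}(\mu'-\zeta)|$, the filter $\pi(\zeta)g$ is orthogonal to $V_x$ and responds to $\mu$ with modulus one. Take $c=1/\|g\|$. □

Part (ii) of Theorem 3.1 does not exclude the special patterns needed for cancellation. These are excluded by the following uncertainty principle.

**THEOREM 3.3.** *Let $U\subset\mathbb R^2$ be bounded and open with $|U|>1$, and let $\kappa>0$. Put*
$$\Gamma:=U-U+D_\kappa,\qquad \Gamma_+:=\Gamma\cap\{\tau>-\kappa\}.$$
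*For every sufficiently small $\varepsilon>0$ there are $C,\theta>0$ such that all unit vectors $x,g\in L^2(\mathbb R)$ satisfy*
$$\|a_{x,g}\|_{L^2(D_\varepsilon)}\le C\,\|a_{x,g}\|_{L^2(\Gamma_+\setminus D_\varepsilon)}^{\theta}.$$
*In particular, if $\Omega\supset\Gamma_+\setminus D_\varepsilon$, then no point of $D_\varepsilon$ is visible to any probe.*

PROOF. See Appendix C. □

**COROLLARY 3.4.** *(i) For every $\delta>0$ there are a compact $\Omega$ with $|\Omega|<2+\delta$ and an open disc disjoint from $\Omega$, no point of which is visible to any probe.*

*(ii) Let $\mathcal C$ be compact, convex and symmetric about the origin, and let $\Omega=\mathcal C\setminus D_\varepsilon$. If $|\mathcal C|>4$ and $\varepsilon$ is small enough, no point of $D_\varepsilon$ is visible to any probe. If $\mathcal C$ is a parallelogram or hexagon with $|\mathcal C|<4$, then for every $\varepsilon>0$ the origin is visible to some probe.*

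PROOF. For (i), take $U=(0,1+\kappa)^2$ and $\Omega=\overline{\Gamma_+}\setminus D_\varepsilon$. The area of $\overline{\Gamma_+}$ tends to two as $\kappa\to0$.

For the first claim of (ii), let $U$ be the interior of $(1-\delta)\mathcal C/2$. For small $\delta$ and then small $\kappa$, we have $|U|>1$ and $\Gamma\subset\mathcal C$.

The second claim uses the classical pulse train. The set $\mathcal C/2$ tiles the plane along a lattice of covolume less than one. Dilating this lattice gives one of covolume one that meets $\mathcal C$ only at the origin. Linear maps of determinant one act on $|a_{x,g}|$ through unitary changes of $x$ and $g$ [5], so we may take the lattice to be $\mathbb Z^2$.

Let $x=g=\sum_n\phi(n)u(t-n)\neq0$, where $u$ and $\hat\phi$ are smooth and supported in $[-r,r]$. By Poisson summation, $a_{x,x}$ is supported in $\mathbb Z^2+[-2r,2r]^2$. For small $r$ it vanishes on $\Omega$, while $a_{x,x}(0)>0$. □

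### 3.2 Discussion

The constant two has a simple interpretation. A channel of area $|\Omega|$ imposes $|\Omega|$ conditions per unit of time and bandwidth. The filter supplies one unknown per unit, and the probe supplies another. Similar counts appear in interference alignment [18]. Such a count does not prove existence here, since time-frequency shifts are far from generic and there are infinitely many conditions.

The construction starts from periodically weighted impulse trains, as in [13]. We choose the weights so that two adjacent delays dominate in each part of the period, a device related to the extremal monomials of [12]. This gives an exact zero of the bilinear problem at which the linearized problem is surjective. A perturbation argument then produces finite-energy signals.

Both converses use dimension counting in the spirit of [10], here with exponentially small errors. Theorem 3.3 also needs a quantitative analogue, for twisted convolution, of the absence of zero divisors among compactly supported functions. The positivity used in [14] is unavailable for mismatched filters.

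The results have limits. The synthesis constants depend on the sets and may be very poor, and the signals need not be time- or band-limited. Area exactly two is not decided. Finally, two is the best detection guarantee in terms of area alone; particular shapes allow more, as Corollary 3.4(ii) shows.

## 4. CASE STUDIES

### 4.1 Sparse multi-path fading

Suppose that the normal channel has $L$ disjoint clusters. Each fills a delay interval of width $T_s$ and a Doppler interval of width $2f_d$, at an arbitrary known position. Then $|\Omega|=2Lf_dT_s$, and stable identification fails for $Lf_dT_s>1/2$.

Theorem 3.2 applies whenever $Lf_dT_s<1$. In the range $1/2<Lf_dT_s<1$, therefore, the channel cannot be stably identified, yet its entire contribution can be removed from a test statistic that retains the anomaly. The ROC of that statistic does not depend on the power or the fading law of the clusters.

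### 4.2 An anomaly in a notch

Let $\Omega$ be the rectangle $[-\tau_0,\tau_0]\times[-\nu_0,\nu_0]$ with $D_\varepsilon$ removed. If $\tau_0\nu_0<1$, a pulse train and its matched filter expose an anomaly at the origin. If $\tau_0\nu_0>1$ and the notch is small enough, then for every fixed probe the optimal ROC tends to the diagonal as $P\to\infty$.

By Theorem 3.3, the threshold is unchanged if we keep only the delays $\tau\ge-\kappa$, for any fixed $\kappa>0$. Little more than half of the rectangle is enough to hide the anomaly.

## 5. CONCLUSION

Detecting an anomaly does not require identifying the normal channel. Cross-ambiguity functions can be prescribed on every compact set of area less than two, which is twice the identification limit. This constant is sharp both for synthesis and as a guarantee of detection. Finding well-conditioned waveforms between areas one and two remains open.

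## APPENDIX

Throughout, $\hat F(z):=\int F(\mu)e(-\mu\cdot z)\,d\mu$ and $\operatorname{Op}(h):=\int h(\mu)\pi(\mu)^*d\mu$. For $z\in\mathbb R^2$, put $\pi_z:=\pi(z_2,-z_1)$. Direct computation gives
$$a_{\pi_zx,\pi_zg}(\mu)=e(\mu\cdot z)\,a_{x,g}(\mu). \tag{3}$$
Constants denoted by $C$ may change from line to line.

## A. PROOF OF THEOREM 3.1(i)

We begin with a periodic tapped delay line. Part (a) below provides an exact zero, and part (b) controls the linearization there.

**LEMMA A.1.** *Fix an even $M\ge2$ and $\delta>0$, and let $N$ be a sufficiently large prime. For $-M/2\le j<M/2$, let $W_j\subset\mathbb Z\cap(-N/2,N/2)$, with $\sum_j\#W_j\le(1-\delta)N$. There are $N$-periodic sequences $x[n],g[n]$ with the following properties, where $d$ ranges over the integers in $[-M,M)$.*

*(a) $\sum_{n=0}^{N-1}x[n-d]\,g[n]\,e(kn/N)=0$ whenever $k\in W_{\lfloor d/2\rfloor}$.*

*(b) Let $u,v\in[0,1]$ and $P_d(t)=\sum_{k\in W_{\lfloor d/2\rfloor}}c_{d,k}\,e((k+v)t/N)$. If*
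$$\sum_dP_d(n+u)\,x[n-d]=0,\qquad \sum_dP_d(n+d)\,g[n+d]=0\qquad(n\in\mathbb Z),$$
*then all $c_{d,k}$ vanish.*

PROOF. Choose intervals $R_j\subset[0,N)$ of $\#W_j+1$ consecutive integers, at distance more than $2M$ from each other and from both ends. Put $I_j=(R_j-2j)\cup(R_j-2j-1)$. For $q>0$, set
$$x[i]=q^{(4j+1)i}\,\tilde x[i]\quad(i\in I_j),\qquad g[n]=q^{2j(2j+1)-(4j+1)n}\,\tilde g[n]\quad(n\in R_j).$$
All other entries in $[0,N)$ are zero.

Let $m_j(d)=(d-2j)(d-2j-1)$. This integer is zero for $d\in\{2j,2j+1\}$ and positive otherwise. After multiplication by $q^{d^2}$, the equations in (a) become
$$\sum_jq^{m_j(d)}\sum_{n\in R_j}\tilde x[n-d]\,\tilde g[n]\,e(kn/N)=0. \tag{4}$$
With $P_d=q^{d^2}\tilde P_d$, the equations in (b) imply
$$\begin{aligned}\sum_dq^{m_j(d)}\tilde P_d(n+u)\,\tilde x[n-d]&=0\qquad(n\in R_j),\\ \sum_dq^{m_j(d)}\tilde P_d(i+d)\,\tilde g[i+d]&=0\qquad(i\in I_j).\end{aligned} \tag{5}$$
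Both systems are polynomial in $q$, so they make sense at $q=0$.

At $q=0$, take $\tilde x=1$ on each $I_j$, and define $\tilde g$ by
$$\sum_{n\in R_j}\tilde g[n]z^n=z^{\min R_j}\prod_{k\in W_j}\big(z-e(k/N)\big).$$
Then (4) holds. Moreover, $\tilde g$ has no zero on $R_j$. Indeed, up to sign each coefficient is a sum of $\binom{\#W_j}{l}$ $N$th roots of unity, for some $l$. Since $N$ is prime, such a sum can vanish only if $N$ divides the number of terms. This is impossible because $\#W_j<N$.

At this point, the first line of (5) says that $\tilde P_{2j}+\tilde P_{2j+1}$ vanishes on $R_j+u$. By the Vandermonde determinant it vanishes identically. The second line then reads
$$\tilde P_{2j}(n)\,\tilde g[n]=\tilde P_{2j}(n+1)\,\tilde g[n+1],\qquad n\in R_j\cup\{\min R_j-1\}.$$
Since $\tilde g[\min R_j-1]=0$, the function $\tilde P_{2j}$ vanishes on $R_j$, and hence identically. Thus (5) has only the zero solution, for every $u,v$.

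For $u=v=0$, the matrix of (5) is the transpose of the Jacobian of (4) with respect to $(\tilde g,\tilde x)$. That Jacobian is therefore surjective. By the implicit function theorem, (4) has solutions for small $q>0$ that converge to the chosen point. By compactness of $[0,1]^2$, system (5) remains injective for all $u,v$ when $q$ is small. □

**Reduction to the lemma.** Choose a compact neighborhood $\Omega_1$ of $\Omega$ and a finite union $\Omega_2$ of half-open grid squares, with $\Omega_1\subset\operatorname{int}\Omega_2$ and $|\Omega_2|<2$.

Rescaling time in $x$ and $g$ implements the map $(\tau,\nu)\mapsto(\ell\tau,\nu/\ell)$. Take $\ell$ large, with $\ell$ times the grid size an even integer. We may then assume that
$$\Omega_2=\bigcup_{-M/2\le j<M/2}[2j,2j+2)\times E_j,$$
where each $E_j\subset(-1/2,1/2)$ is a finite union of intervals. For all large $N$ we also have
$$\Omega_1+[-1,1]\times[-1/N,1/N]\subset\Omega_2. \tag{6}$$

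Put $W_j=\mathbb Z\cap NE_j$. Then $\sum_j\#W_j=N|\Omega_2|/2+O(1)$, so Lemma A.1 applies. This is where the constant two enters.

Let $x_0=\sum_nx[n]\delta_n$, $g_0=\sum_n\overline{g[n]}\delta_n$ and $\Lambda=\mathbb Z\times N^{-1}\mathbb Z$. By Poisson summation, the distribution $a_{x_0,g_0}$ is a sum of point masses on $\Lambda$. Its mass at $(d,k/N)$ is $1/N$ times the sum in Lemma A.1(a). Hence it vanishes on $\operatorname{int}\Omega_2$.

**The bilinear map.** Choose smooth $[0,1]$-valued cutoffs $\chi_0,\psi,\chi$ supported in $\operatorname{int}\Omega_1$. We require $\chi_0=1$ near $\Omega$, $\psi=1$ near $\operatorname{supp}\chi_0$, and $\chi=1$ near $\operatorname{supp}\psi$.

Let $\varphi$ be a Gaussian of unit norm, $\varphi_z=\pi_z\varphi$, and $\mathcal SX=\int X(z)\varphi_z\,dz$. Every tempered distribution $f$ equals $\mathcal SX$ with $X(z)=\langle f,\varphi_z\rangle$. If $f\in L^2$, then $\|X\|_2=\|f\|$ [5]. Define
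$$\mathcal B(X,Y)(z):=(\chi\, a_{\mathcal SX,\mathcal S\bar Y})^\wedge(z)=\iint\Phi(z,z',z'')X(z')Y(z'')\,dz'dz'',$$
where $\Phi(z,z',z'')=(\chi\, a_{\varphi_{z'},\varphi_{z''}})^\wedge(z)$. All derivatives of $\chi a_{\varphi,\varphi_\zeta}$ decay rapidly in $\zeta$. Hence (3) gives, for every $m$,
$$|\Phi(z,z',z'')|\le C_m(1+|z-z'|)^{-m}(1+|z-z''|)^{-m}. \tag{7}$$
This estimate holds for any smooth compactly supported $\chi$. In particular, $\mathcal B$ is a bounded bilinear map on $L^\infty(\mathbb R^2)$.

The functions $X_0(z)=\langle x_0,\varphi_z\rangle$ and $Y_0(z)=\overline{\langle g_0,\varphi_z\rangle}$ are bounded, and $\mathcal B(X_0,Y_0)=0$.

**LEMMA A.2.** *The map*
$$\mathcal L(X,Y,Z):=\mathcal B(X,Y_0)+\mathcal B(X_0,Y)+Z-\hat\chi_0*Z$$
*from $(L^\infty)^3$ to $L^\infty$ has a bounded linear right inverse.*

PROOF. Let $G$ be smooth and supported where $\chi=1$. Put $\xi=\operatorname{Op}(G)g_0$ and $\gamma=\operatorname{Op}(G)^*x_0$, which are Schwartz functions. Then
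$$\mathcal NG(\mu):=a_{\xi,g_0}(\mu)+a_{x_0,\gamma}(\mu)=\int G(\mu')\Big[\langle\pi(\mu')^*g_0,\pi(\mu)^*g_0\rangle+\langle\pi(\mu)x_0,\pi(\mu')x_0\rangle\Big]d\mu'.$$
By Poisson summation,
$$\mathcal NG(\mu)=\sum_{\mu'\in\mu+\Lambda}n(\mu,\mu')\,G(\mu').$$
Here $n(\mu,\mu')$ is obtained by replacing each inner product by the average, over one period, of the corresponding products of impulse weights. For fixed $\mu-\mu'\in\Lambda$, it is smooth in $\mu$.

On each coset of $\Lambda$, the matrix $n$ is a Gram matrix. If $H=\sum_\mu c_\mu\pi(\mu)$ is a finite sum over the coset, then $\sum c_\mu\bar c_{\mu'}n(\mu,\mu')$ is the mean squared weight of $Hx_0$ plus that of $H^*g_0$.

By (6), the points of the coset in $\Omega_1$ have the form $(d+u,(k+v)/N)$, with $k\in W_{\lfloor d/2\rfloor}$ and fixed $u,v\in[0,1)$. For sums over these points, the two sets of weights are the two expressions in Lemma A.1(b), the second conjugated. Thus $n$ is positive definite on the part of each coset lying in $\Omega_1$.

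It follows that $\mathcal M:=\psi\mathcal N\psi+1-\psi^2$ is positive definite on every coset. It differs from the identity only in the finitely many rows and columns indexed by $\operatorname{supp}\psi$. By Cramer's rule,
$$\mathcal M^{-1}F(\mu)=F(\mu)+\sum_{\lambda\in\Lambda} f_\lambda(\mu)F(\mu-\lambda),$$
with finitely many nonzero $f_\lambda\in C_c^\infty$. Hence $\mathcal M^{-1}$ is bounded on distributions in the norm $\|\hat F\|_\infty$.

Now let $\hat F\in L^\infty$ be given, and put $G=\psi\mathcal M^{-1}F$. Then $\mathcal NG=F$ near $\operatorname{supp}\chi_0$. For smooth $G$, Parseval's identity gives
$$X(z):=\langle\xi,\varphi_z\rangle=\int\hat G\;\overline{(\chi a_{\varphi_z,g_0})^\wedge},\qquad Y(z):=\overline{\langle\gamma,\varphi_z\rangle}=\int\hat G\;\overline{(\chi a_{x_0,\varphi_z})^\wedge}.$$
We use these integrals to define $X,Y$ for the present $G$. By (7), they are bounded by $C\|\hat G\|_\infty$. Mollifying $G$ and using dominated convergence shows that
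$$\mathcal B(X,Y_0)+\mathcal B(X_0,Y)=(\chi\mathcal NG)^\wedge.$$
Finally, put $Z=(F-\chi\mathcal NG)^\wedge$. Then $\hat\chi_0*Z=0$, so $\mathcal L(X,Y,Z)=\hat F$. All steps are linear and bounded. □

**Passing to finite energy.** We may assume that the given smooth function $F$ has compact support. Let $\omega(z)=(1+|z|/R)^{-3}$ with $R\ge1$, and consider
$$\mathcal T(X,Y,Z):=\omega^{-2}\Big[\mathcal B\big(\omega(X_0+X),\omega(Y_0+Y)\big)+\omega^2Z-\hat\chi_0*(\omega^2Z)\Big].$$
We have
$$|\omega(z')/\omega(z)-1|\le CR^{-1}(1+|z-z'|)^3.$$
By (7) and the rapid decay of $\hat\chi_0$, inserting the weights changes $\mathcal B$ and the convolution by $O(1/R)$ in norm. Thus $\mathcal T=\mathcal L+\mathcal T_1$, where $\|\mathcal T_1(0)\|_\infty=O(1/R)$ and $\mathcal T_1$ has Lipschitz constant $O(r+1/R)$ on the ball of radius $r$.

Let $\mathcal L^{-1}$ be the right inverse from Lemma A.2. Fix $r$ small, then $R$ large, and then $\delta>0$ small. The map
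$$f\mapsto\delta\,\omega^{-2}\hat F-\mathcal T_1(\mathcal L^{-1}f)$$
is a contraction of the closed $r$-ball in $L^\infty$. Its fixed point gives $\mathcal T(X,Y,Z)=\delta\,\omega^{-2}\hat F$.

Since $\omega$ is integrable, $x=\mathcal S(\omega(X_0+X))$ and $g=\mathcal S(\omega\,\overline{(Y_0+Y)})$ belong to $L^2$. Fourier inversion gives
$$\chi\,a_{x,g}+(1-\chi_0)(\omega^2Z)^\vee=\delta F.$$
On $\Omega$ this reads $a_{x/\delta,g}=F$. □

## B. PROOF OF THEOREM 3.1(ii)

The next lemma is used for both converses. Its windows are Ehrenpreis cutoffs (see [8]). Write $Q_R=[-R/2,R/2]^2$ and $h_s(\mu)=e^{s\tau}h(\mu)$.

**LEMMA B.1.** *Let $U\subset D_K$ be open and let $0<A<|U|$. There is $c\in(0,1]$ such that, for all large $R$, there are subspaces $\mathcal H_R\subset C_c^\infty(U)$ and $\mathcal E_R\subset L^2(\mathbb R)$ with*
$$\dim\mathcal H_R\ge AR^2,\qquad\dim\mathcal E_R\le(1+o(1))R^2.$$
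*With $\Pi$ the orthogonal projection onto $\mathcal E_R$, every $h\in\mathcal H_R$ with $\|h\|_2=1$ satisfies:*

*(a) $\|\widehat{h_s}\|_{L^2(\mathbb R^2\setminus Q_R)}\le e^{Ks-cR}$ for $s\ge0$;*

*(b) $\|\operatorname{Op}(h)-\Pi\operatorname{Op}(h)\Pi\|\le e^{-cR}$;*

*(c) the derivatives of $h$ of order $j$ are bounded by $C_jR^{j+1}$.*

PROOF. Choose $m$ disjoint closed axis-parallel squares of side $\beta$ in $U$, with $m\beta^2>A$. Take $\delta>0$ so small that $m\beta^2(1-2\delta)^2>A$ and that the squares, enlarged by $4\delta$ on every side, remain disjoint and inside $U$.

Put $n=\lfloor\delta^2R\rfloor$. For each square, define a window $\psi$ by convolving:

- the indicator of its $2\delta$-enlargement;
- a fixed smooth probability density supported in $[-\delta,\delta]^2$;
- $n$ copies of the uniform density on $[-\delta/n,\delta/n]^2$.

Then $\psi=1$ on the square, and its derivatives are bounded uniformly in $R$. For real $z$ with $\max(|z_1|,|z_2|)\ge\delta R$, the last $n$ factors contribute at most $e^{s\delta}(n/(2\pi\delta^2R))^n$ to $|\widehat{\psi_s}(z)|$. Hence the $L^2$ norm of $\widehat{\psi_s}$ on that region is at most $Ce^{Ks-n}$.

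Let $\mathcal H_R$ be spanned by the functions $\psi(\mu)e(\mu\cdot z)$, over all windows and all $z\in\beta^{-1}\mathbb Z^2\cap Q_{(1-2\delta)R}$. The exponentials are orthogonal on each square. So the dimension is as claimed, and the coefficients of a unit vector have $\ell^1$ norm $O(R)$. This proves (a) and (c).

The kernels of $\operatorname{Op}(h)$ in time and in frequency are
$$\int h(t'-t,\nu)e(-\nu t')\,d\nu\qquad\text{and}\qquad\int h(\tau,f'-f)e(f\tau)\,d\tau.$$
Each has $L^2$ norm $\|h\|_2$ and vanishes when its two arguments differ by more than $K$. Let $\Pi_1,\Pi_2$ restrict time and frequency, respectively, to $[-R/2-K,R/2+K]$. By (a) with $s=0$, multiplying $\operatorname{Op}(h)$ by either projection, on either side, changes it by at most $e^{-cR}$.

For time and frequency intervals whose lengths have product $\ell$, the operator $\Pi_2\Pi_1\Pi_2$ has $\ell+o(\ell)$ eigenvalues above $1/2$ [11]. Let $\mathcal E_R$ be the span of the corresponding eigenvectors. Then
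$$\|(I-\Pi)\operatorname{Op}(h)\|\le2\|(I-\Pi_2\Pi_1\Pi_2)\operatorname{Op}(h)\|\le6e^{-cR}.$$
The same holds on the right. Decreasing $c$ gives (b). □

We now prove the theorem. Let $\mathcal A_m$ be the set of Schwartz functions that agree on $\Omega$ with some $a_{x,g}$ having $\|x\|,\|g\|\le m$. It suffices to show that each $\mathcal A_m$ is nowhere dense. Apply Lemma B.1 with $U=\operatorname{int}\Omega$ and $A>2$.

For a unit vector $h\in\mathcal H_R$,
$$\int a_{x,g}\,\bar h=\langle x,\operatorname{Op}(h)g\rangle=\langle\Pi x,\operatorname{Op}(h)\Pi g\rangle+O(m^2e^{-cR}).$$
Take $e^{-cR}$-nets for $\Pi x$ and $\Pi g$, and use $\|\operatorname{Op}(h)\|\le1$. The orthogonal projection of $\mathcal A_m$ onto $\mathcal H_R$ is then covered by $(Ce^{cR})^{4\dim\mathcal E_R}$ closed balls of radius $Ce^{-cR}$.

Suppose that the closure of $\mathcal A_m$ has an interior point. By (c), these balls cover a ball of radius $R^{-C}$ in $\mathcal H_R$. Comparing volumes gives
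$$2AR^2(cR-C\log R)\le4(1+o(1))R^2(cR+C).$$
This is false for large $R$, since $A>2$. □

## C. PROOF OF THEOREM 3.3

Define the twisted convolution
$$(h\natural b)(\mu):=\int h(\mu')\,b(\mu-\mu')\,e\big((\tau-\tau')\nu'\big)\,d\mu'.$$
Directly from the definitions,
$$h\natural a_{x,g}=a_{\operatorname{Op}(h)x,g},\qquad(h\natural b)_s=h_s\natural b_s,\qquad\|h\natural b\|_2\le\|h\|_1\|b\|_2. \tag{8}$$
For compactly supported $h,b\in L^2$, expanding the phase in a power series gives $(h\natural b)^\wedge=\hat h\,\#\,\hat b$ on $\mathbb C^2$, where
$$H_1\#H_2:=\sum_{k\ge0}\frac{\partial_2^kH_1\;\partial_1^kH_2}{(2\pi i)^k\,k!}. \tag{9}$$

We will choose $h$ so that $\operatorname{Op}(h)$ nearly annihilates $x$. The next lemma shows that twisted convolution with $h$ cannot nearly annihilate a narrow peak.

**LEMMA C.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r,\alpha_1,\alpha_2>0$ with $\alpha_1\alpha_2\le c_0$, and let $\Delta=\{z\in\mathbb C^2:|z_1|,|z_2|\le r\}$. Suppose that $H_1,H_2$ are entire and*
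$$|H_j(z)|\le e^{\alpha_j(r+|z|)}\quad(z\in\mathbb C^2),\qquad\max_\Delta|H_j|\ge1.$$
*Then $|H_1\#H_2(z)|\ge\frac12e^{-C_0(\alpha_1+\alpha_2)r}$ for some $z\in\Delta$.*

PROOF. Write $H=H_1$ and $\alpha=\alpha_1$. On $3\Delta$ we have $\log|H|\le6\alpha r$. Apply the sub-mean-value inequality on the polydisc of radius $2r$ about a point of $\Delta$ where $|H|\ge1$. It shows that the mean of $6\alpha r-\log|H|$ over $\Delta$ is at most $C\alpha r$. By Markov's inequality,
$$|H(z)|\ge e^{-C\alpha r} \tag{10}$$
on at least $9/10$ of $\Delta$.

Fix $z_1$ such that (10) holds at some $(z_1,z_2^0)\in\Delta$, and put $f(w)=H(z_1,z_2^0+w)$. By Jensen's formula, $f$ has $n\le C\alpha r$ zeros $w_1,\dots,w_n$ in $|w|<8r$. Write
$$f(w)=f_1(w)\prod_{i=1}^n\frac{w-w_i}{r}.$$
The maximum principle gives $|f_1|\le e^{C\alpha r}|f(0)|$ on $|w|\le9r$. Also $|f_1(0)|\ge8^{-n}|f(0)|$. The Borel–Carathéodory inequality for $\log f_1$ now gives $|f_1'/f_1|\le C\alpha$ on $|w|\le4r$. Therefore, for $|w_0|\le2r$ with $f(w_0)\ne0$, and for $|w|\le r$,
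$$|f(w_0+w)|\le|f(w_0)|\exp\Big(|w|\Big(C\alpha+\sum_i|w_0-w_i|^{-1}\Big)\Big).$$
The mean of the sum over any disc of radius $r$ is at most $2n/r\le C\alpha$.

By Markov's inequality and Fubini's theorem, at least $8/10$ of the points of $\Delta$ satisfy both (10) and
$$|H(z_1,z_2+w)|\le|H(z)|\,e^{C\alpha|w|}$$
for $|w|\le r$. For $|w|>r$, this inequality follows from (10) and the growth assumption. Cauchy's estimate then gives $|\partial_2^kH(z)|\le(C\alpha)^k|H(z)|$ for every $k$.

The same argument applies to $H_2$ in the first variable. At a point that is good for both functions, (9) gives
$$|H_1\#H_2-H_1H_2|\le\big(e^{C\alpha_1\alpha_2}-1\big)|H_1H_2|.$$
For small $c_0$ the right side is at most $|H_1H_2|/2$. The claim follows from (10). □

We turn to the theorem. Fix $K\ge\max(1,\kappa)$ such that $D_K$ contains $\Gamma$ and $U+D_\kappa$. Let $2\varepsilon<\kappa$, and let $\chi$ now be a smooth $[0,1]$-valued function supported in $D_{2\varepsilon}$ and equal to one on $D_\varepsilon$. Put
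$$a=a_{x,g},\qquad b=\chi a,\qquad\eta=\|a\|_{L^2(\Gamma_+\setminus D_\varepsilon)},\qquad\lambda=\max_{\mathbb R^2}|\hat b|.$$
By (7) and the Cauchy–Schwarz inequality, $\|\hat b\|_1\le C$. Hence
$$\|a\|_{L^2(D_\varepsilon)}^2\le\|\hat b\|_2^2\le C\lambda. \tag{11}$$
It remains to bound $\lambda$ by a power of $\eta$. We may assume $\lambda>0$ and, by (3), $|\hat b(0)|=\lambda$.

**An approximate annihilator.** Apply Lemma B.1 with $A>1$. For large $R$ we have $\dim\mathcal H_R>\dim\mathcal E_R$. So there is a unit vector $h\in\mathcal H_R$ with $\Pi\operatorname{Op}(h)\Pi x=0$. By Lemma B.1(b) and (8),
$$\|h\natural a\|_2\le e^{-cR}.$$
Set $s=cR/(3K)$, and note that $\|h_s\|_2\ge e^{-Ks}$.

**Upper bound.** On $\Gamma$, write $a=b+a^++a^-$, where $a^+=(1-\chi)a\mathbf 1_{\Gamma_+}$ and $a^-=a\mathbf 1_{\Gamma\setminus\Gamma_+}$. Then
$$\|a_s^+\|_2\le e^{Ks}\eta,\qquad\|a_s^-\|_2\le e^{-\kappa s}.$$
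The function $h\natural b$ is supported in $U+D_{2\varepsilon}$. On this set, $h\natural a$ involves only values of $a$ in $\Gamma$. Thus (8) gives
$$\|h_s\natural b_s\|_2\le e^{Ks-cR}+C\|h_s\|_2\big(e^{Ks}\eta+e^{-\kappa s}\big)\le C\|h_s\|_2\big(e^{Ks}\eta+e^{-\kappa s}\big). \tag{12}$$

**Lower bound.** By Lemma B.1(a), for large $R$ there is a real point $\zeta\in Q_R$ with $|\widehat{h_s}(\zeta)|\ge\|h_s\|_2/(2R)$. Let $\rho\in(0,1)$, to be chosen below, and put $r=\rho R$. The function
$$H_1(z)=2R\,\widehat{h_s}(\zeta+z)/\|h_s\|_2$$
is bounded by $CRe^{2\pi K|z|}$. For large $R$ it satisfies the assumptions of Lemma C.1 with $\alpha_1=2\pi K$.

Next, $\widehat{b_s}(z)=\hat b(z-z^*)$, where $z^*=(-is/2\pi,0)$ and $|\zeta-z^*|\le R$. The Phragmén–Lindelöf principle gives $|\hat b(z)|\le\lambda e^{4\pi\varepsilon|\operatorname{Im}z|}$. Consequently,
$$M(t):=\max_{|z|\le t}|\widehat{b_s}(\zeta+z)|/\lambda$$
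satisfies $M(R)\ge1$ and $M(2R)\le e^{12\pi\varepsilon R}$. Since $\log M$ is convex in $\log t$,
$$M(r)\ge e^{-\varepsilon_1R},\qquad\varepsilon_1:=12\pi\varepsilon\log_2(1/\rho).$$
Hence $H_2(z)=e^{\varepsilon_1R}\,\widehat{b_s}(\zeta+z)/\lambda$ satisfies the assumptions of Lemma C.1 with $\alpha_2=(\varepsilon_1+4\pi\varepsilon)/\rho$.

Given $\rho$, every sufficiently small $\varepsilon$ has $\alpha_2\le\min(1,c_0/\alpha_1)$, and then $\varepsilon_1\le\rho$. Lemma C.1 and (9) give a point $z$ with $|z|\le2r$ such that
$$|(h_s\natural b_s)^\wedge(\zeta+z)|\ge\frac{\lambda\|h_s\|_2}{4R}\,e^{-(C_0(2\pi K+1)+1)\rho R}.$$
The left side is at most $Ce^{4\pi K\rho R}\|h_s\natural b_s\|_2$, because $h_s\natural b_s$ is supported in $D_K$. Choose $\rho$ small, depending only on $K$, $\kappa$ and $c$. For all large $R$ we obtain
$$\|h_s\natural b_s\|_2\ge\lambda\,\|h_s\|_2\,e^{-\kappa s/2}. \tag{13}$$

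**Combining the bounds.** By (12) and (13),
$$\lambda\le C\big(e^{2Ks}\eta+e^{-\kappa s/2}\big)\qquad(s\ge s_0),$$
where $C$ and $s_0$ do not depend on $x$ or $g$. If $\eta=0$, let $s\to\infty$. If $\eta$ is small and positive, take $s=\log(1/\eta)/(3K)$. For the remaining $\eta$, use $\lambda\le C$. In every case $\lambda\le C\eta^{\kappa/(6K)}$. By (11), the theorem holds with $\theta=\kappa/(12K)$. □
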